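# A Short Proof that Counterfactual Shapley Credit Preserves Optimal Policies

Claude

*Autonomous unpublished manuscript*

**Keywords:** temporal credit assignment, counterfactual Shapley values, policy invariance

## Abstract

A credit assignment method should change how an agent learns without changing which policy is best. Li, Lee and Bareinboim (2026) state this guarantee for counterfactual Shapley values ($\phi$-values) and argue for it through policy gradients. We give a direct proof: the expected total credit of a policy is its expected return minus that of the baseline. The proof uses no gradients and no auxiliary lemma, and it covers every policy class and every baseline held fixed during the maximization. The same identity shows that the statement is false if the baseline tracks the policy being optimized. For this self-baseline we prove a replacement: a policy is optimal in its own $\phi$-MDP exactly when it is optimal in the original MDP, and the two MDPs then have the same optimal policies.

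## 1 Introduction

In reinforcement learning, a reward often arrives long after the decisions that earned it. Reward redistribution moves the reward back to those decisions. It is safe only if maximizing the new reward still solves the original task.

Li, Lee and Bareinboim (2026), henceforth LLB, redistribute reward by treating the actions of an episode as players in a cooperative game. A coalition is worth the return that would be lost if a baseline policy had chosen its actions, and each action receives its Shapley value $\phi_t$. Their main guarantee, Optimal Policy Equivalence (their Theorem 3.7), is

$$\arg\max_\theta\ \mathbb E_{\pi_\theta}\Big[\sum_t\phi_t\Big]=\arg\max_\theta\ \mathbb E_{\pi_\theta}[Y], \tag{1}$$

where $Y$ is the discounted return.

LLB observe that the credits sum to $Y$ minus the return of the counterfactual run in which every action is replaced. They then use a conditional independence argument and the score-function identity to show that the mean of the second term has zero gradient. That mean can instead be computed outright, because a run in which the baseline chooses every action is an episode of the baseline. This is an instance of the unbiasedness of counterfactual policy evaluation (Buesing et al., 2019), and we prove the case we need. Appendix C compares the earlier arguments.

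This paper makes three contributions.

- **A direct proof.** We obtain (1) from a telescoping sum and one expectation, with no smoothness assumption on the policies (Theorem 3.2).
- **The self-baseline.** We show that self-baseline credit is, on average, a positive multiple of the advantage. This yields a policy preservation theorem for the baseline that LLB use in training (Theorem 3.5).
- **Limits of the statement.** We show that two other readings of the guarantee are false, as is the per-step gradient identity on which the original proof relies (Remark 3.3 and Section 4).

## 2 Preliminaries

### 2.1 Structural Causal Models and MDPs

A Markov decision process (MDP) $\mathcal M$ with horizon $T$, run under a policy $\pi$, is described by the equations

$$S_1=f_S(U_{S_1}),\quad X_t=\pi(S_t,U_{X_t}),\quad Y_t=r(S_t,X_t,U_{Y_t}),\quad S_{t+1}=f_S(S_t,X_t,U_{S_{t+1}}).$$

Here $S_t,X_t,Y_t$ are the state, action and reward, and the noise variables $U$ are mutually independent. The trajectory is $\tau=(S_t,X_t,Y_t)_{t\le T}$. For a discount $\gamma\in(0,1]$, put

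$$Y=\sum_{t=1}^T\gamma^{t-1}Y_t,\qquad J(\pi)=\mathbb E_\pi[Y].$$

We write $\pi(\cdot\mid s)$ for the law of the action and $P(\cdot\mid s,x)$ for the joint law of the reward and next state. Both may depend on $t$. The value, action value and advantage at step $t$ are $V_t^\pi$, $Q_t^\pi$ and $A_t^\pi=Q_t^\pi-V_t^\pi$. All observed and counterfactual returns are assumed integrable.

### 2.2 Counterfactual Shapley Values

Fix a baseline policy $b$. For $Z\subseteq[T]=\{1,\dots,T\}$, let $Y^Z$ be the return of the counterfactual run in which $b$ chooses the actions at the steps in $Z$ (Section 3.1). In particular $Y^\emptyset=Y$. The game is

$$f(Z)=Y-\mathbb E[Y^Z\mid\tau].$$

Put $[T]$ in a uniformly random order, independent of everything else, and let $Z_t$ be the set of elements preceding $t$. The Shapley value (Shapley, 1953) of step $t$ is

$$\phi_t=\mathbb E_{\rm order}\big[f(Z_t\cup\{t\})-f(Z_t)\big]. \tag{2}$$

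These are the $\phi$-values of LLB, which build on Lee, Plecko and Bareinboim (2025).

## 3 Counterfactual Credit and Optimal Policies

We recall how counterfactual runs are built and then state the results. The proofs are in Appendix A.

### 3.1 Counterfactual Simulation

LLB describe the counterfactual run $(S'_t,X'_t,Y'_t)_{t\le T}$ in two ways.

**Structural construction.** Keep the noise variables of the observed episode. For $t\in Z$, replace the action equation by $X'_t=b(S'_t,U'_t)$, with fresh independent noise $U'_t$.

**Simulator.** Start from $S'_1=S_1$ and apply two rules at each step.

1. If $t\in Z$, draw $X'_t$ from $b(\cdot\mid S'_t)$. If $t\notin Z$, copy $X_t$ when $S'_t=S_t$, and otherwise draw from $\pi(\cdot\mid S'_t)$.
2. If $(S'_t,X'_t)=(S_t,X_t)$, copy the observed reward and next state. Otherwise draw them from $P(\cdot\mid S'_t,X'_t)$.

LLB connect the two through a counterfactual independence assumption. We prove the main theorem for each construction, so that assumption is not needed.

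### 3.2 Reward Redistribution

**Definition 3.1 ($\phi$-MDP; LLB).** The MDP $\mathcal M^\phi_\pi$ has the dynamics of $\mathcal M$, no discounting, and rewards

$$r^\phi_\pi(t,s,x)=\mathbb E_\pi[\phi_t\mid S_t=s,\ X_t=x].$$

By the tower property, the expected return of $\pi$ in $\mathcal M_\pi^\phi$ is $\mathbb E_\pi[\sum_t\phi_t]$.

**Theorem 3.2 (Optimal Policy Equivalence).** *Under either construction, for all policies $\pi$ and $b$,*

$$\mathbb E_\pi\Big[\sum_t\phi_t\Big]=J(\pi)-J(b). \tag{3}$$

*Hence (1) holds for every fixed baseline $b$ and every family of policies $(\pi_\theta)$.*

The state, action and parameter spaces need not be finite. Identity (3) also preserves the difference in value between any two policies.

**Remark 3.3 (Choice of baseline).** LLB propose a uniform baseline, a reference policy and the self-baseline. The theorem covers the first two. It also covers the third when $b$ is the current policy $\pi_{\theta_0}$, held fixed while $\theta$ varies. LLB's gradient calculation implicitly uses this convention, since it does not differentiate the baseline.

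If instead $b=\pi_\theta$ moves inside the maximization, (3) makes the objective identically zero. Then (1) is false unless all policies in the family have the same return, so no proof can cover that reading.

### 3.3 What the Self-Baseline Preserves

Although the total self-baseline credit has mean zero, the individual rewards still identify the optimal policies. In this subsection $b=\pi$, counterfactuals come from the simulator, and the state and action sets are finite. A policy is *optimal* if it maximizes the value at every pair $(t,s)$. Pairs that no policy can reach are discarded.

Definition 3.1 leaves the reward undefined where $\pi$ never goes, so we complete it. Let $r^\phi_\pi(t,s,x)$ be the mean of $\phi_t$ over the following trajectory. Draw the past from its conditional law given $S_t=s$, or use any fixed past ending in $s$ if that event has probability zero. Then play $x$ and follow $\pi$ afterwards. This agrees with Definition 3.1 wherever that definition applies, because $X_t$ is independent of the past given $S_t$.

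**Proposition 3.4 (Credit Is a Rescaled Advantage).** *There are weights $w_t(s)\in[1/t,1]$, depending on $\pi$ but not on $x$, such that*

$$r_\pi^\phi(t,s,x)=\gamma^{t-1}\,w_t(s)\,A_t^\pi(s,x).$$

*The weight $w_t(s)$ is the probability, for the trajectory just described, that the counterfactual run for $Z_t$ is also in state $s$ at step $t$.*

**Theorem 3.5 (Self-Baseline Equivalence).** *A policy $\pi$ is optimal in $\mathcal M^\phi_\pi$ if and only if it is optimal in $\mathcal M$. In that case the two MDPs have the same optimal policies.*

## 4 Example: Safe vs. Risky

One small MDP answers two further questions in the negative.

- **Q1:** Does $\mathcal M^\phi_\pi$, with its rewards frozen at an arbitrary $\pi$, have the same optimal policies as $\mathcal M$?
- **Q2:** Does weighting the score of each action by its own credit give the true policy gradient?

Take $T=2$, one initial state, actions in $\{0,1\}$, and $S_2=X_1$. The only reward comes at step 2, and it is scaled so that

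$$Y=\begin{cases}7& X_1=0\quad\text{(safe)},\\ 8&(X_1,X_2)=(1,1),\\ -8&(X_1,X_2)=(1,0).\end{cases}$$

Let $\pi_p$ play $1$ with probability $p$ in every state, and use the self-baseline. Then $J(\pi_p)=7-15p+16p^2$. The weights are $w_1=1$ and $w_2(1)=(1+p)/2$, since $Z_2$ is equally likely to be $\emptyset$ or $\{1\}$.

**Frozen rewards (Q1).** Take $p=1/2$, so that the baseline is also the uniform one. By Proposition 3.4, the safe branch earns $7/2$ in the $\phi$-MDP. The best play on the risky branch earns $-7/2+\frac34\cdot8=5/2$. The $\phi$-MDP therefore prefers the safe branch, whereas the optimum of $\mathcal M$ is $(1,1)$.

**Gradients (Q2).** For $0<p<1$, Proposition 3.4 gives

$$\begin{aligned}
g(p)&:=\mathbb E\Big[\sum_t\phi_t\,\partial_p\log\pi_p(X_t\mid S_t)\Big]
=\sum_t\mathbb E\big[r^\phi_{\pi_p}(t,S_t,1)-r^\phi_{\pi_p}(t,S_t,0)\big]\\
&=(16p-15)+p\cdot\frac{1+p}{2}\cdot16=8p^2+24p-15 .
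\end{aligned}$$

The true derivative is $32p-15$. At $p=1/2$ these equal $-1$ and $+1$ respectively, so LLB's Gradient Equivalence (their Lemma 3.5) fails as printed. Their argument for it concerns a different estimator, in which every score is multiplied by the total credit.

Moreover, $g<0$ on $(0,1/2]$, while the true derivative is positive on $[1/2,1)$. From $p=1/2$, following $g$ leads to $p=0$ and return $7$, and following the true gradient leads to $p=1$ and return $8$. Using the credit-to-go $\phi_1+\phi_2$ at step 1 leaves $g$ unchanged, because $\mathbb E[\phi_2\mid X_1]=0$. Thus LLB's accompanying claim, that every policy gradient method reaches the same optimum under either reward, does not hold in general.

## 5 Conclusion

Counterfactual Shapley credit preserves optimal policies because it subtracts the value of the baseline from the objective. Under the self-baseline, the rewards rescale the advantage by a positive factor at each state. This preserves the test for optimality, although it can change the direction of a gradient.

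## Appendix A. Proofs

### A.1 Reward Redistribution (Section 3.2)

**Proof of Theorem 3.2.** In each order, the increments in (2) telescope. Therefore

$$\sum_t\phi_t=f([T])-f(\emptyset)=Y-\mathbb E[Y^{[T]}\mid\tau].$$

The run for $Z=[T]$ has the law of an episode of $b$. In the structural construction, its equations and noise laws are exactly those of $\mathcal M$ under $b$. In the simulator, generate it step by step alongside the observed run. It has the correct initial law, and all its actions are fresh draws from $b$. Given both runs up to and including their step-$t$ actions, the observed reward and next state have law $P(\cdot\mid S_t,X_t)$, and they are copied only when $(S'_t,X'_t)=(S_t,X_t)$. So, whether copied or redrawn, the counterfactual pair has conditional law $P(\cdot\mid S'_t,X'_t)$.

Taking expectations in the display gives (3). Subtracting the constant $J(b)$ does not change the maximizers, which gives (1). ∎

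### A.2 The Self-Baseline (Section 3.3)

**Proof of Proposition 3.4.** By (2), $r^\phi_\pi(t,s,x)$ is the mean of $Y^{Z_t}-Y^{Z_t\cup\{t\}}$. The two counterfactual runs obey the same rules before step $t$, so we may let them share those steps and arrive at a common state $S'_t$. Condition on $Z_t$, the observed past and this shared past.

From here on, each transition of either run has conditional law $P$, by the copying argument of Appendix A.1. Each action after step $t$ has conditional law $\pi$, since it is either a fresh draw from $\pi$ or a copy of a draw from $\pi$ at the same state. A run that plays $x'$ at step $t$ therefore has expected remaining return $\gamma^{t-1}Q_t^\pi(S'_t,x')$.

If $S'_t\ne s$, both runs draw $x'$ from $\pi(\cdot\mid S'_t)$, and the expected difference is zero. If $S'_t=s$, the first run copies $x$ and the second draws from $\pi(\cdot\mid s)$, so the expected difference is $\gamma^{t-1}A_t^\pi(s,x)$. Averaging gives the formula with $w_t(s)=\Pr(S'_t=s)$.

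The state $S'_t$ is determined before $x$ is used, so this probability does not depend on $x$. With probability $1/t$, the element $t$ comes first among $1,\dots,t$ in the random order. Every earlier step is then copied and $S'_t=s$. Hence $w_t(s)\ge1/t$. ∎

**Proof of Theorem 3.5.** Advantages average to zero under $\pi$. By Proposition 3.4, $\pi$ therefore has value zero everywhere in $\mathcal M_\pi^\phi$. Its advantage there is $r^\phi_\pi$ itself, which has the same sign as $A^\pi$ at every $(t,s,x)$.

These signs decide both claims. In any finite-horizon MDP and for any policy $\mu$, telescoping the terms $Y_u+\gamma V^\pi_{u+1}(S_{u+1})-V^\pi_u(S_u)$, with $V^\pi_{T+1}=0$, gives

$$V_t^\mu(s)-V_t^\pi(s)=\mathbb E_\mu\Big[\sum_{u=t}^T\gamma^{u-t}A_u^\pi(S_u,X_u)\Big],$$

where the run starts from $S_t=s$. If $A^\pi\le0$ everywhere, then $\pi$ is optimal, and $\mu$ is optimal exactly when it uses only actions with $A^\pi=0$. If some $A_t^\pi(s,x)>0$, switching to $x$ at $(t,s)$ improves on $\pi$. Apply this criterion to $\mathcal M$, and with discount $1$ to $\mathcal M^\phi_\pi$. ∎

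## Appendix B. Limitations and Future Work

The results concern exact $\phi$-values, and so also apply to estimates that are unbiased given the trajectory. They do not address bootstrapping error or the empirical behavior of $\phi$-PPO. LLB's separate results on causal criteria and estimation are neither used nor reproved here. Section 3.3 relies on the simulator's copying rule, and we have not extended it to general structural models.

## Appendix C. Policy Invariance Arguments: Detailed Comparison

**A. The original proof.** LLB's argument is the only earlier proof of (1) that we know. Our first step, Shapley efficiency, is also theirs. The two proofs differ in how they treat the remaining term.

| | LLB | Appendix A.1 |
|---|---|---|
| The term $\mathbb E[Y^{[T]}]$ | argued to have zero gradient | evaluated as $J(b)$ |
| Tools | conditional independence, score-function identity, gradient lemma | the law of one run |
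| Requirements on the policy family | differentiability, exchange of derivative and expectation, connected parameter set | none |

**B. Redistribution and shaping.** Arjona-Medina et al. (2019) show that redistributions which keep the expected return also keep the optimal policies. Cao et al. (2025) combine Shapley efficiency with the shaping framework of Ng et al. (1999). Their Shapley credits sum to the original reward, so there is no counterfactual term to evaluate.

**C. Counterfactual evaluation.** Buesing et al. (2019, Lemma 1 and Corollary 2) show that averaging counterfactual outcomes over observations recovers the interventional law. This is the idea behind our second step. Our contribution to the main theorem is to apply it in place of the gradient argument and to verify it for LLB's simulator.

**D. Advantages as rewards.** It is standard that resampling one action from the policy measures its advantage; see, for example, Liang et al. (2026, Appendix F). Proposition 3.4 averages this over coalitions, and we know no earlier statement of the resulting weights. Using the optimal advantage as a reward is known to preserve optimal policies (Ng et al., 1999; Knox et al., 2023). The identity in the proof of Theorem 3.5 is the performance difference lemma of Kakade and Langford (2002). For agents acting in parallel, Ben-Gal and Tong (2026) show that Shapley averages of conditional-mean contributions give the correct gradient. Section 4 shows that LLB's sequential game does not have this property.
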